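# The KMW Lower Bound for Matching by Degree Padding

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the lower bound of Kuhn, Moscibroda, and Wattenhofer for distributed fractional maximum matching. Suppose that nodes start without knowledge of their neighbors and must know the values of their incident edges after $k$ rounds. Then every algorithm, randomized or not, has approximation ratio $\Omega(n^{1/(2k^2)}/k)$ and $\Omega(\Delta^{1/k}/k)$ on some family of graphs with $n$ nodes and maximum degree $\Delta$. If an edge may instead combine the views of its two endpoints, the same proof gives $\Omega(n^{1/(2k(k+1))}/k)$ and $\Omega(\Delta^{1/(k+1)}/k)$. For fixed $k$ and known $\Delta$, both exponents of $\Delta$ are optimal. The proof uses no cluster trees. It repeats one operation, each application of which hides the original graph for one more round.

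## 1 Introduction

How large a matching can a network find if each node sees only $k$ hops far? Kuhn, Moscibroda, and Wattenhofer (KMW) showed that the answer can be far from optimal, even for fractional matchings. Their main theorem [10, Theorem 4.6] states that $k$ rounds force approximation ratios
$$\Omega\big(n^{c/k^2}/k\big)\quad\text{and}\quad\Omega\big(\Delta^{1/k}/k\big)$$
for a constant $c\ge 1/4$. As a consequence, a polylogarithmic ratio takes $\Omega(\sqrt{\log n/\log\log n})$ and $\Omega(\log\Delta/\log\log\Delta)$ rounds.

The hard part of the existing proofs is to show that two clusters of a recursively grown *cluster tree* have isomorphic views. In this paper we replace the cluster tree by the following operation. Take many copies of a graph, and for each original node add one hub that raises all copies of this node to a common degree. The hubs are a small fraction of the new graph, and whatever a node could learn about its degrees and those around it now reaches it one round later. The latter fact has a one-paragraph proof. Starting from a subdivided star, iterating, and removing short cycles gives the theorem.

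The exponent of $\Delta$ depends on who outputs the value of an edge. If both endpoints must know it, we obtain the two displayed bounds exactly, with $c=1/2$. The formal model of [10] also lets an edge use the union of its endpoints' views. In that model we obtain $c=1/4$ and the exponent $1/(k+1)$, and we show that $1/k$ is not attainable there. (The calculation in [10] uses $\Delta=\delta^{k+2}$ and so yields $1/(k+2)$. The journal version [12] states $1/(k+1)$.) One proof covers both models.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 proves the lower bound, Section 5 shows that its exponent of $\Delta$ is optimal, and Section 6 concludes. Two short proofs are in the appendix. No result from the literature is assumed.

## 2 Related Work

Cluster trees were introduced for vertex cover in [11]. For matching, [10] joins two cluster trees by a perfect matching and imports the equality of views from [11]. The journal version [12] obtains large girth from graph lifts, following a suggestion of Göös. The simplest earlier proof that we know is by Coupette and Lenzen [4]. It keeps the cluster trees and builds the isomorphism of views by a coupled depth-first search, verified with a two-case invariant on the positions and histories of nodes. It obtains large girth by embedding into a regular graph and taking a common lift with a regular graph of large girth. Matching is then treated as an extension of vertex cover. None of these steps is needed here. From this line of work we keep the idea of hiding degree differences behind a few nodes of large degree, the use of lifts, and the averaging over random identifiers.

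The closest construction to ours is due to Kapralov, Mitrović, Norouzi-Fard, and Tardos [7, Section 8]. To prove a sampling lower bound, they pad degrees recursively to get two graphs with equal iterated degrees and very different matching numbers, and then lift them using Cayley graphs. The plan of padding, comparing iterated degrees, and lifting should be credited to them. Our contribution is a version of this plan that yields the KMW trade-off with its full parameters. A single hub per node, attached by parallel edges, keeps the graph small and the induction short. Starting from a subdivided star reduces the matching argument to exchanging two branches at one node.

Iterated degrees are the colors of color refinement, and their relation to tree-shaped views is classical [1, 9]. Our girth lemma is an edge-switching argument in the tradition of Erdős and Sachs [5]. Hoory [6] proves a bound of this kind for general lifts.

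Round elimination by self-reduction [8, 2] gives stronger bounds for *maximal* matching. It works on regular graphs, where the constant assignment $1/\Delta$ is an optimal fractional matching, so it does not give the theorem considered here. On the algorithmic side, $O(\log\Delta/\log\log\Delta)$ rounds suffice for a constant approximation of maximum matching [3].

## 3 Model

The network is a simple graph $G=(V,E)$. Communication is synchronous, and messages and local computation are unbounded. Each node has a unique identifier and an independent random string. It may know $n$ and $\Delta$, but initially knows nothing about its neighbors. Let $\mathcal T_{v,k}$ be the subgraph induced by the nodes within distance $k$ of $v$. After $k\geq 1$ rounds, $v$ knows at most $\mathcal T_{v,k}$ with the identifiers and random strings in it.

A *fractional matching* assigns values $y_e\ge0$ to the edges so that the *load* $\sum_{e\ni v}y_e$ of every node $v$ is at most 1. We write $y(F)=\sum_{e\in F}y_e$. Fractional maximum matching (FMM) asks to maximize $y(E)$, and $\mathrm{OPT}$ denotes the maximum. An algorithm must output a fractional matching. Its approximation ratio on $G$ is $\mathrm{OPT}/\mathbb E[y(E)]$ for the worst assignment of identifiers. Integral matchings are a special case.

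We treat two output conventions together, by means of a parameter $r$.

* **Node output, $r:=k$.** Both endpoints output $y_{uv}$. In particular, each endpoint can compute it from its own labeled view.
* **Edge output, $r:=k+1$.** The value $y_{uv}$ is a function of the labeled union $\mathcal T_{u,k}\cup\mathcal T_{v,k}$, with the edge $uv$ marked.

Every algorithm with node output is also one with edge output.

The construction passes through loopless multigraphs. There the degree $d(v)$ counts parallel edges separately, and two parallel edges form a cycle of length 2. The *girth* is the length of a shortest cycle.

## 4 Lower Bound

### 4.1 Overview

Fix an integer $\delta\ge3$. The *spider* consists of a center $c$ and $\delta-1$ *legs*. Each leg is a path $c,m,f$ with its own middle node $m$ and foot $f$. We call $cm$ the *inner* edge of the leg and $mf$ the *outer* edge.

The outer edges form an almost perfect matching, whereas the inner edges together can carry a value of at most 1. An algorithm that treats the two edges of each leg alike therefore does badly. We will build a graph in which almost all nodes lie in spiders, and in which $k$ rounds do not suffice to tell the two edges of a leg apart.

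### 4.2 The Padded Graph

**Definition 4.1.** Let $H$ be a multigraph with all degrees less than $D$. The *padding* $P_D(H)$ consists of $\delta-1$ disjoint copies of $H$ and, for each node $v$ of $H$, a new *hub* $v^*$. The hub $v^*$ is joined to each copy of $v$ by $D-d(v)$ parallel edges. We let $H_1$ be the spider and
$$H_{i+1}:=P_{\delta^i}(H_i).$$

In $P_D(H)$, copies have degree $D$ and hubs have degree at most $(\delta-1)D$, so all degrees are less than $\delta D$. Hence the recursion is well defined. Padding multiplies the number of nodes by $\delta$. It preserves bipartiteness, since $v^*$ can be put on the side opposite to the copies of $v$. Thus $H_r$ is bipartite, and

$$\Delta(H_r)<\delta^r,\qquad |V(H_r)|<2\delta^r,\qquad H_r\text{ has }(\delta-1)^r\text{ legs}. \tag{1}$$

Here the legs are those of the copies of $H_1$ in $H_r$. Every edge outside these spiders is incident to a copy of a hub, or to a hub itself.

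To track what nodes can learn, define the *$t$-type* $\tau_t(v)$ recursively. All nodes have the same $0$-type, and $\tau_{t+1}(v)$ is the multiset that contains $\tau_t(w)$ once for every edge $vw$ at $v$. The $1$-type is thus the degree. By induction, the $(t+1)$-type of a node determines its $t$-type.

**Lemma 4.2.** *For every $t\ge0$, the $(t+1)$-type in $P_D(H)$ of a copy of $v$ is determined by the $t$-type of $v$ in $H$.*

*Proof.* We use induction on $t$. For $t=0$, all copies have degree $D$. Let $t\ge1$ and let $v'$ be a copy of $v$. The type $\tau_t(v)$ determines $d(v)$, $\tau_{t-1}(v)$, and the multiset of $(t-1)$-types at the other ends of the edges at $v$. By induction, this multiset determines the $t$-types at the other ends of the $d(v)$ edges of $v'$ inside its copy of $H$. The remaining $D-d(v)$ edges of $v'$ lead to $v^*$. The $t$-type of $v^*$ has $(\delta-1)(D-d(v))$ entries, each the $(t-1)$-type of a copy of $v$. By induction again, $\tau_{t-1}(v)$ determines the $t$-type of every copy of $v$, and hence these entries. So all of $\tau_{t+1}(v')$ is determined. □

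All nodes of $H_1$ have the same $0$-type. Applying the lemma $r-1$ times shows that

$$\text{all spider nodes of }H_r\text{ have the same }(r-1)\text{-type}. \tag{2}$$

### 4.3 The Lower Bound Graph $G$

Types say nothing about cycles, so we remove the short ones. An *$N$-lift* of $H$ replaces each node $v$ by $N$ nodes *above* $v$. It replaces each edge $uv$ by a perfect matching between the nodes above $u$ and those above $v$. The edges at a node above $v$ correspond bijectively to the edges at $v$. Hence, by induction on $t$, a node above $v$ has the same $t$-type as $v$.

**Lemma 4.3.** *Every bipartite multigraph with all degrees less than $D$ has a $2D^{2k-1}$-lift of girth at least $2k+2$.*

*Proof.* See Appendix A.1. □

Let $G$ be such a lift of $H_r$, with $D=\delta^r$. It is simple and bipartite, and (1) gives

$$\delta-1\le\Delta<\delta^r,\qquad n<2\delta^r\cdot2\delta^{r(2k-1)}=4\delta^{2kr}. \tag{3}$$

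Each spider of $H_r$ is a tree and so lifts to disjoint spiders. We keep the names center, leg, inner edge, and outer edge for these. Statement (2) also holds in $G$.

Let $M$ be the matching formed by the outer edges of $G$, and let $X$ be the set of nodes not covered by $M$. Every edge outside $M$ has an endpoint in $X$, namely a center or a node that stems from a hub. Lifting preserves proportions, so (1) and Bernoulli's inequality give

$$\frac{|X|}{n}\le1-\frac{2(\delta-1)^r}{2\delta^r}\le\frac r\delta. \tag{4}$$

### 4.4 Equality of Views

For an edge $uv$ of $G$ and $t\le k$, the *branch* $B_t(u;v)$ is the union of the paths of length at most $t$ that start at $u$ and avoid $v$. By the girth bound it is a tree, which we root at $u$.

**Lemma 4.4.** *Let $uv$ and $u'v'$ be edges of $G$, and let $t\le k$. If $\tau_t(u)=\tau_t(u')$ and $\tau_t(v)=\tau_t(v')$, then $B_t(u;v)\cong B_t(u';v')$.*

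*Proof.* The case $t=0$ is trivial. For $t\ge1$, the neighbors of $u$ and those of $u'$ have the same multiset of $(t-1)$-types, and $\tau_{t-1}(v)=\tau_{t-1}(v')$. So the neighbors $w\ne v$ of $u$ can be paired with the neighbors $w'\neq v'$ of $u'$ such that $\tau_{t-1}(w)=\tau_{t-1}(w')$. Since also $\tau_{t-1}(u)=\tau_{t-1}(u')$, induction gives $B_{t-1}(w;u)\cong B_{t-1}(w';u')$. These are the subtrees below the two roots. □

**Lemma 4.5.** *Assign the identifiers of $G$ uniformly at random. Then every $k$-round algorithm satisfies $\mathbb E[y_{cm}]=\mathbb E[y_{mf}]$ for every leg $c,m,f$.*

*Proof.* By (2) and Lemma 4.4, we have $B_{r-1}(c;m)\cong B_{r-1}(f;m)$. As the girth is at least $2k+2$, the views below are trees.

With node output, $m$ computes both values from $\mathcal T_{m,k}$. This tree consists of $m$ and a branch of depth $k-1=r-1$ at each neighbor. Exchanging the branches at $c$ and $f$ is an automorphism that maps $cm$ to $fm$.

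With edge output, the view of an edge $wm$ consists of $m$, the branch of depth $k=r-1$ at $w$, and the branches of depth $k-1$ at the other neighbors of $m$. The same exchange maps the view of $cm$ isomorphically onto the view of $fm$.

In both cases, a view carries uniformly random distinct identifiers and independent random strings. So the two values have the same distribution. □

### 4.5 Analysis

**Theorem 4.6.** *Let $k\ge1$ and $\delta\ge3$ be integers. Let $r=k$ for node output and $r=k+1$ for edge output. There is a bipartite graph with $n<4\delta^{2kr}$ nodes and maximum degree $\delta-1\le\Delta<\delta^r$ on which every $k$-round FMM algorithm, possibly randomized, has approximation ratio*
$$\alpha\ \ge\ \frac{\delta}{5r}\ \ge\ \max\left\{\frac{n^{1/(2kr)}}{10r},\ \frac{\Delta^{1/r}}{5r}\right\}.$$
*In particular, $\alpha\ge n^{1/(4k^2)}/(20k)$ under both conventions. With node output, $\alpha\ge n^{1/(2k^2)}/(10k)$ and $\alpha\ge\Delta^{1/k}/(5k)$.*

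*Proof.* Run the algorithm on $G$ with random identifiers. Every edge outside $M$ meets $X$, so feasibility gives $y(E\setminus M)\le|X|$. The inner edges lie outside $M$, and by Lemma 4.5 their expected total equals $\mathbb E[y(M)]$. Hence
$$\mathbb E[y(E)]\le2|X|,$$
and this also holds for some fixed assignment of identifiers. On the other hand, $\mathrm{OPT}\ge|M|=(n-|X|)/2$. By (4),
$$4\alpha\ge\frac n{|X|}-1\ge\frac\delta r-1.$$
Since $\alpha\ge1$, it follows that $5\alpha\ge\delta/r$. The other bounds follow from (3), $4^{1/(2kr)}\le2$, and $r\le2k$. □

**Theorem 4.7.** *Under either convention, a constant or polylogarithmic approximation of FMM requires*
$$\Omega\Big(\sqrt{\log n/\log\log n}\Big)\quad\text{and}\quad\Omega\big(\log\Delta/\log\log\Delta\big)$$
*rounds on an infinite family of graphs. The same bounds hold for computing a maximal matching or a maximal independent set with success probability at least $1/2$.*

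*Proof.* See Appendix A.2. □

**Remark.** The bound for vertex cover [11, 12] needs only a different starting graph. Let $H_1$ be the star with $\delta-1$ leaves, and take $r=k+1$. Then all star nodes of $G$ have the same $k$-type. Pairing their neighbors and applying Lemma 4.4 shows that their views are isomorphic. With random identifiers, every leaf therefore joins the cover with probability at least $1/2$. The leaves are independent and make up a fraction $(1-1/\delta)^r\geq 1-r/\delta$ of the nodes. The other nodes thus form a cover of size at most $rn/\delta$, and the ratio is at least $(\delta/r-1)/2$.

## 5 Local Fractional Matching

The standard method of raising edge values geometrically (see, e.g., [7, Algorithm 1]) shows that the exponent $1/r$ cannot be improved. This section is not used in the lower bound.

**Theorem 5.1.** *If $\Delta$ is known, a deterministic $k$-round algorithm approximates FMM within a factor $2\Delta^{1/r}$, under either convention.*

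*Proof.* Let $\beta=\Delta^{1/r}$ and start with $y_e=1/\Delta$ on all edges. In each of $r-1$ steps, simultaneously multiply by $\beta$ the value of every edge whose endpoints both have load at most $1/\beta$. Loads never decrease and never exceed 1.

At the end, each edge either has value $\beta^{r-1}/\Delta=1/\beta$ or was skipped in some step. In both cases it has an endpoint of load at least $1/\beta$. The nodes with such a load form a vertex cover of size at most $2\beta\,y(E)$, and any vertex cover has size at least $\mathrm{OPT}$.

By induction, after $t$ steps $y_{uv}$ is determined by $\mathcal T_{u,t}\cup\mathcal T_{v,t}$, which is contained in both $\mathcal T_{u,t+1}$ and $\mathcal T_{v,t+1}$. For $t=r-1$, this is a $k$-round algorithm under the respective convention. □

With edge output and fixed $k$, this ratio is $o(\Delta^{1/k})$. A lower bound that fixes a graph and then ranges over all algorithms must allow $\Delta$ to be built into the algorithm. So the exponent $1/k$ printed in [10] is correct for node output, and must be replaced by $1/(k+1)$ for edge output.

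## 6 Conclusions

The KMW trade-off follows from one repeated step. Each padding delays information by one round. It costs a factor $\delta$ in the degree bound and a fraction $1/\delta$ of the nodes. The padded graph has fewer than $2\delta^r$ nodes, so the term $k^2$ in the bound for $n$ arises entirely from removing short cycles.

## A Appendix

### A.1 Proof of Lemma 4.3

Let $N=2D^{2k-1}$. Among all $N$-lifts, choose one with the largest girth $g$ and, subject to this, the fewest cycles of length $g$. Lifts of a bipartite multigraph are bipartite, so it suffices to rule out $g\le2k$.

Suppose that $g\le2k$, and let $xy$ be an edge on a cycle of length $g$. A ball of radius $2k-1$ has at most $\sum_{i=0}^{2k-1}(D-1)^i\le D^{2k-1}$ nodes. The balls around $x$ and $y$ overlap, so together they have fewer than $N$ nodes. There are $N$ disjoint edges above the same base edge as $xy$. Hence one of them, $x'y'$, is at distance at least $2k\ge g$ from $\{x,y\}$. Name its ends so that $x$ and $x'$ lie above the same node.

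Replace $xy$ and $x'y'$ by $xy'$ and $x'y$. The result is again an $N$-lift, and a cycle of length $g$ has been destroyed. Consider a cycle $C$ that uses a new edge. Deleting the new edges from $C$ leaves one or two paths of the old lift. If one of them joins $\{x,y\}$ to $\{x',y'\}$, then $|C|>g$. Otherwise one path joins $x$ to $y$ and the other joins $x'$ to $y'$. Each forms an old cycle with the corresponding removed edge, so $|C|\ge2g$. Thus no cycle of length at most $g$ has been created, which contradicts the choice of the lift. □

### A.2 Proof of Theorem 4.7

It suffices to consider edge output, so $r=k+1$. Suppose that the ratio is $O(\log^a n)$ for a fixed positive integer $a$. Apply Theorem 4.6 with $\delta=r^{2a+2}$. Then
$$\log n=O(k^2\log k),\qquad\log\Delta=O(k\log k). \tag{5}$$
Hence $\log^a n=o(r^{2a+1})$, whereas any $k$-round algorithm has ratio at least $r^{2a+1}/5$. For all large $k$, more than $k$ rounds are therefore needed on $G$. By (5), $k=\Omega(\sqrt{\log n/\log\log n})$ and $k=\Omega(\log\Delta/\log\log\Delta)$.

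The endpoints of a maximal matching form a vertex cover, so such a matching has at least $\mathrm{OPT}/2$ edges. Given an algorithm that finds one with probability at least $1/2$, spend $O(1)$ further rounds to discard all conflicting choices. The output is now always a matching, and its expected size is at least $\mathrm{OPT}/4$. The bounds above apply.

Finally, a maximal independent set of the line graph of $G$ is a maximal matching of $G$. An algorithm on the line graph can be simulated on $G$ with $O(1)$ additional rounds. The line graph has at most $n^2$ nodes and maximum degree less than $2\Delta$, so it also satisfies (5). □
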